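# The critical Lipschitz constant of an extragradient step-size schedule for quasi-monotone variational inequalities with a dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient method with an arbitrary predetermined, nonsummable sequence of positive step sizes $\lambda_n$. The problems considered are variational inequalities in a Hilbert space whose mapping is quasi-monotone, sequentially weakly continuous and $\zeta$-Lipschitz, and whose dual problem has a solution. A scalar recursion assigns to the step sizes a number $\zeta^*$. If $\zeta<\zeta^*$, the iterates are bounded and all their weak cluster points are solutions. They converge weakly if, in addition, at most countably many solutions fail to solve the dual problem. For every $\zeta>\zeta^*$, some problem of this class in dimension at most five has iterates that are unbounded or cluster at a non-solution. The case $\zeta=\zeta^*$ is not decided. In particular, the classical bound $\lambda_n<1/\zeta$ can be exceeded: the supremum of $\limsup\zeta\lambda_n$ over the schedules that work for the whole class is $1.04229\ldots$.

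**MSC:** 49J40; 47J20; 65K15

**Keywords:** Variational inequality; Extragradient method; Quasi-monotonicity; Long steps; Weak convergence

## 1 Introduction

Variational inequalities give a common formulation of optimality conditions, complementarity problems and equilibrium models. A basic algorithm for them is the extragradient method of Korpelevich [6], designed for monotone $\zeta$-Lipschitz mappings. Vuong [9] proved its weak convergence for solvable problems with a pseudo-monotone, sequentially weakly continuous mapping. Chang, Salahuddin, Wang and Liu [3, Theorem 3.4] stated the corresponding theorem for semistrictly quasi-monotone mappings, although that statement needs further hypotheses (Remark 3.5). In both papers the steps lie in a compact subinterval of $(0,1/\zeta)$. Liu and Yang [7] treated quasi-monotone mappings by adaptive methods, assuming that the dual problem is solvable and that only finitely many zeros of the mapping fail to solve it. Wang, Liu and Yang [10] replaced finiteness by a separation condition.

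An adaptive rule may take steps above $1/\zeta$ because it observes the mapping. Predetermined long steps are a different matter. They have been analysed for gradient descent on smooth convex functions [1, 5], and for the extragradient method on unconstrained biaffine problems [11]. Those results do not cover nonlinear variational inequalities.

This paper finds, for every nonsummable sequence of positive steps, the Lipschitz threshold at which the unmodified extragradient method stops working for quasi-monotone, sequentially weakly continuous problems with a dual solution. Theorem 3.3 covers Lipschitz constants below an explicit number $\zeta^*$. It contains the step-size range of [3, 9] and allows infinitely many steps above $1/\zeta$. Theorem 4.1 gives a counterexample for every constant above $\zeta^*$, and Corollary 4.5 gives the sharp bound on recurring long steps. Sharpness refers to the quasi-monotone class. We do not claim it for the smaller pseudo-monotone or semistrictly quasi-monotone classes.

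## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $N_C$ denote its normal cone. The projection $P_C$ is nonexpansive and is characterized by
$$\langle u-P_C(u),v-P_C(u)\rangle\le0\qquad(v\in C).\tag{2.1}$$
For $Q:C\to H$, the solution sets of the variational inequality and of its dual are
$$\mathrm{Sol}(C,Q)=\{p\in C:\langle Q(p),v-p\rangle\ge0\ \ \forall v\in C\},$$
$$S_D=\{p\in C:\langle Q(v),v-p\rangle\ge0\ \ \forall v\in C\}.$$

**Definition 2.1** The mapping $Q$ is called

(a) *monotone* if $\langle Q(u)-Q(v),u-v\rangle\ge0$ for all $u,v\in C$;

(b) *pseudo-monotone* if $\langle Q(v),u-v\rangle\ge0$ implies $\langle Q(u),u-v\rangle\ge0$;

(c) *quasi-monotone* if $\langle Q(v),u-v\rangle>0$ implies $\langle Q(u),u-v\rangle\ge0$;

(d) *semistrictly quasi-monotone* if it is quasi-monotone and $\langle Q(v),u-v\rangle>0$ implies $\langle Q(z),u-v\rangle>0$ for some $z$ strictly between $(u+v)/2$ and $u$;

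(e) *sequentially weakly continuous* if $u_n\rightharpoonup u$ in $C$ implies $Q(u_n)\rightharpoonup Q(u)$.

For continuous $Q$ we have $S_D\subset\mathrm{Sol}(C,Q)$, with equality if $Q$ is pseudo-monotone. Multiplying $Q$ by a nonnegative function preserves quasi-monotonicity and every dual solution.

**Definition 2.2** A *schedule* is a sequence $(\lambda_n)_{n\ge0}$ of positive numbers with $\sum\lambda_n=\infty$. Given $\zeta>0$, put
$$t_n=\zeta\lambda_n,\qquad \kappa_n=1+t_n+t_n^2,\qquad \rho_n=\prod_{k<n}\kappa_k,$$
and define $b_n=b_n(\zeta)$ by
$$b_0=0,\qquad b_{n+1}=\frac{b_n+t_n^2(1-t_n^2)}{\kappa_n^2}.\tag{2.2}$$
The *critical constant* of the schedule is
$$\zeta^*=\sup\{\zeta>0:\liminf_n b_n(\zeta)>0\},\qquad\sup\emptyset=0.$$

Note that $\rho_n\to\infty$ and
$$\rho_n^2b_n=\sum_{k<n}\rho_k^2t_k^2(1-t_k^2).\tag{2.3}$$
Summable steps are excluded because they already fail for $Q\equiv1$ on $[0,\infty)$.

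**Lemma 2.3** *For all $n$, $-1\le b_n\le\beta:=(4\sqrt2-5)/7$. If $t_n=\sqrt2-1$, then $\beta-b_{n+1}=(\beta-b_n)/\kappa_n^2$.*

*Proof* For $t>0$ and $\kappa=1+t+t^2$, we have $\kappa^2-1=2t+3t^2+2t^3+t^4\ge t^4$ and
$$\beta(\kappa^2-1)-t^2(1-t^2)=(1+\beta)\,t(1+t)\,(t-\sqrt2+1)^2 .$$
The assertions follow from (2.2) by induction. ∎

A schedule is *fading* if for every $\varepsilon>0$ it has a block of consecutive steps, each at most $\varepsilon$, with sum at least $1/\varepsilon$. Such blocks then occur arbitrarily late.

**Lemma 2.4** *Let the schedule be bounded and not fading, and let $0<\zeta_1<\zeta_2$. If $\liminf b_n(\zeta_2)\ge0$, then $\liminf b_n(\zeta_1)>0$.*

*Proof* Let $\kappa_n,\rho_n$ correspond to $\zeta_1$ and $\tilde\kappa_n$ to $\zeta_2$. Put $x_n=b_n(\zeta_1)/\zeta_1^2$ and $y_n=b_n(\zeta_2)/\zeta_2^2$. Subtracting the two recursions and summing gives
$$\rho_n^2(x_n-y_n)=(\zeta_2^2-\zeta_1^2)\sum_{k<n}\rho_k^2\lambda_k^4+\sum_{k<n}\rho_k^2(\tilde\kappa_k^2-\kappa_k^2)y_{k+1}.$$
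We have $0\le\rho_k^2(\tilde\kappa_k^2-\kappa_k^2)\le(\zeta_2/\zeta_1)^4(\rho_{k+1}^2-\rho_k^2)$ and $\liminf y_k\ge0$. Hence the second sum is at least $-o(\rho_n^2)$.

There is $\varepsilon>0$ such that every block with sum at least $1/\varepsilon$ contains a step larger than $\varepsilon$. For large $n$, take the shortest block ending at $n-1$ with sum at least $1/\varepsilon$. Its sum is at most $1/\varepsilon+\sup\lambda_j$, and it contains some $\lambda_k>\varepsilon$. Since $\kappa_j\le e^{2\zeta_1\lambda_j}$, the ratio $\rho_n/\rho_k$ is bounded independently of $n$. So the first sum is at least a fixed positive multiple of $\rho_n^2$, and $\liminf x_n>0$. ∎

## 3 Weak convergence theorem

**Algorithm 3.1** Given $u^0\in C$ and a schedule $(\lambda_n)$, compute for $n\ge0$
$$\bar u^n=P_C\big(u^n-\lambda_nQ(u^n)\big),\qquad u^{n+1}=P_C\big(u^n-\lambda_nQ(\bar u^n)\big).$$

We write
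$$r_n=\frac{\|u^n-\bar u^n\|}{\lambda_n},\qquad v^{n+1}=\frac{u^n-u^{n+1}}{\lambda_n}-Q(\bar u^n)+Q(u^{n+1}).$$
By (2.1), $v^{n+1}\in Q(u^{n+1})+N_C(u^{n+1})$.

The first estimate below is Korpelevich's. Residuals of this kind are known to decrease for monotone mappings and short constant steps [2, 8]. The second estimate only limits their growth, but it needs neither assumption.

**Lemma 3.2** *Let $Q$ be $\zeta$-Lipschitz on $C$. For every $n$ and every $p\in S_D$,*
$$\zeta^2\|u^{n+1}-p\|^2\le\zeta^2\|u^n-p\|^2-t_n^2(1-t_n^2)r_n^2 .\tag{3.1}$$
*Moreover,*
$$r_{n+1}\le\|v^{n+1}\|\le\kappa_nr_n,\qquad \zeta\|u^{n+1}-u^n\|\le(\kappa_n-1)r_n.\tag{3.2}$$

*Proof* Drop the index $n$ and write $u^+=u^{n+1}$. From (2.1) and $\langle Q(\bar u),p-\bar u\rangle\le0$ we obtain
$$\|u^+-p\|^2\le\|u-p\|^2-\|u-u^+\|^2+2\lambda\langle Q(\bar u),\bar u-u^+\rangle,$$
$$2\lambda\langle Q(u),\bar u-u^+\rangle\le\|u-u^+\|^2-\|u-\bar u\|^2-\|u^+-\bar u\|^2 .$$
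Also $2\lambda\langle Q(\bar u)-Q(u),\bar u-u^+\rangle\le t^2\|u-\bar u\|^2+\|u^+-\bar u\|^2$. These three inequalities give (3.1).

Nonexpansiveness gives $\|u^+-\bar u\|\le t\lambda r$. Hence $\|u^+-u\|\le(1+t)\lambda r$ and $\|v^{n+1}\|\le(1+t+t^2)r$. Finally,
$$u^+=P_C\big(u^+-\lambda_{n+1}Q(u^+)+\lambda_{n+1}v^{n+1}\big),$$
so nonexpansiveness gives $r_{n+1}\le\|v^{n+1}\|$. ∎

A long step may increase the distance to $p$. By (3.2), however, a large residual at that step forces large residuals at the preceding steps, and the short ones among them decreased the distance. The number $b_n$ measures the resulting credit.

**Theorem 3.3** *Let $Q$ be $\zeta$-Lipschitz on $C$, with $S_D\ne\emptyset$. Suppose that $\zeta<\zeta^*$ or that $\liminf b_n(\zeta)>0$. Then Algorithm 3.1 has the following properties.*

(i) *$\|u^n-p\|$ converges for each $p\in S_D$, $\|u^{n+1}-u^n\|\to0$, and $\operatorname{dist}\big(0,Q(u^n)+N_C(u^n)\big)\to0$.*

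(ii) *If $Q$ is quasi-monotone and sequentially weakly continuous on $C$, or if $Q$ is monotone, then every weak cluster point of $(u^n)$ lies in $\mathrm{Sol}(C,Q)$.*

(iii) *If, in addition to the assumptions of* (ii), *$\mathrm{Sol}(C,Q)\setminus S_D$ is at most countable, then $(u^n)$ converges weakly to a solution. The countability condition holds whenever $Q$ is pseudo-monotone.*

*Proof* A Lipschitz constant may be increased, so we may assume that $b_n\ge\delta>0$ for all $n\ge N$.

(i) Fix $p\in S_D$. For $n\ge N$ set
$$V_n=\zeta^2\|u^n-p\|^2+(b_n-\delta)r_n^2\ge0 .$$
By Lemma 3.2 and (2.2),
$$V_{n+1}\le\zeta^2\|u^n-p\|^2+\big[(b_{n+1}-\delta)\kappa_n^2-t_n^2(1-t_n^2)\big]r_n^2=V_n-\delta(\kappa_n^2-1)r_n^2 .$$
Thus $V_n$ converges and
$$\sum_n(\kappa_n^2-1)r_n^2<\infty.\tag{3.3}$$
Since $r_{n+1}^2\le r_n^2+(\kappa_n^2-1)r_n^2$, the sequence $r_n$ converges. Its limit is $0$, because $\sum(\kappa_n^2-1)=\infty$. By (3.3) also $\kappa_nr_n\to0$, and (3.2) gives $v^n\to0$ and $u^{n+1}-u^n\to0$. As $b_n$ is bounded, convergence of $V_n$ implies convergence of $\|u^n-p\|$.

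(ii) Let $u^{n_i}\rightharpoonup\hat u\in C$. For each $v\in C$,
$$\langle Q(u^n),v-u^n\rangle\ge\langle v^n,v-u^n\rangle\to0.\tag{3.4}$$
If $Q$ is monotone, this yields $\langle Q(v),v-\hat u\rangle\ge0$, so $\hat u\in S_D$.

In the other case, suppose that $\langle Q(\hat u),v-\hat u\rangle<0$ for some $v\in C$. For small $s\in(0,1)$, the point $z=\hat u+s(v-\hat u)$ satisfies $\langle Q(z),\hat u-z\rangle>0$. For large $i$ we then have $\langle Q(z),u^{n_i}-z\rangle>0$, and therefore $\langle Q(u^{n_i}),u^{n_i}-z\rangle\ge0$. Adding (3.4) and using weak continuity gives
$$0\le\langle Q(\hat u),v-z\rangle=(1-s)\langle Q(\hat u),v-\hat u\rangle,$$
a contradiction.

(iii) We combine Opial's argument with a connectedness argument, as is done for finite exceptional sets in [7]. If $p,p'\in S_D$ are weak cluster points, then $\langle u^n,p-p'\rangle$ converges by (i), which forces $p=p'$. So there are at most countably many weak cluster points.

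Suppose that $\hat u\ne\tilde u$ are two of them. The increments of the real sequence $\langle u^n,\hat u-\tilde u\rangle$ tend to zero, so its cluster values fill a nondegenerate interval. Each of these values is attained at a weak cluster point of the bounded sequence $(u^n)$. This contradicts countability. ∎

**Remark 3.4** If $\lambda_n\in[a,b]\subset(0,1/\zeta)$, as in [3, 9], then $b_n(\zeta)\ge\zeta^2a^2(1-\zeta^2b^2)/9$ for $n\ge1$, so the step-size hypothesis holds. The hypothesis $S_D\neq\emptyset$ is automatic when $Q$ is semistrictly quasi-monotone and $C$ is bounded [4].

**Remark 3.5** The hypotheses on the solution sets are absent from [3, Theorem 3.4], but neither can simply be deleted. The mapping $Q\equiv1$ on $\mathbb R$ satisfies the assumptions of that theorem and has no solution.

For countability, identify $\mathbb R^2$ with $\mathbb C$, let $C$ be the disc $|u|\le3$, and put $Q(u)=-ic\,\big||u|-1\big|\,u$ with $c>0$ small. This mapping is a nonnegative multiple of a skew mapping, and the multiplier vanishes at most twice on a line. So $Q$ is semistrictly quasi-monotone on the plane, and $0\in S_D$. Take $\lambda_n=1$ and $u^0=2$, and put $h_n=c(|u^n|-1)$. Induction gives $h_n>0$ and
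$$|u^{n+1}|^2=|u^n|^2\big(1-h_n^2+O(h_n^3)\big),\qquad \arg(u^{n+1}/u^n)=h_n+O(h_n^2).$$
Hence $h_n\asymp1/n$, and every point of the unit circle is a cluster point.

## 4 Sharpness theorem

We say that a schedule *fails at $\zeta$* if there are a closed convex set $C\subset\mathbb R^d$ with $d\le5$, a quasi-monotone $\zeta$-Lipschitz mapping $Q$ on $C$ with $S_D\ne\emptyset$, and a run of Algorithm 3.1 that is unbounded or has a cluster point outside $\mathrm{Sol}(C,Q)$.

**Theorem 4.1** *Every schedule fails at every $\zeta>\zeta^*$.*

Two lemmas dispose of the degenerate schedules. The main case is Proposition 4.4.

**Lemma 4.2** *An unbounded schedule fails at every $\zeta>0$.*

*Proof* By scaling, take $\zeta=1$. Let $C=[-1,\infty)$, $p_0=2$ and $m_0=0$. Given $p_k$ and $m_k$, choose $n_k>m_k$ with $\lambda_{n_k}\ge p_k+3$, and put
$$\tau_k=\rho_{m_k}/\rho_{n_k}\in(0,1),\qquad p_{k+1}=p_k+\tau_k-1+\lambda_{n_k},\qquad m_{k+1}=n_k+1 .$$
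Define $Q(x)=x$ on $[-1,1]$ and $Q(x)=p_k+\tau_k-x$ on $I_k=[p_k+\tau_k-1,p_k]$, and interpolate affinely. Then $Q=1$ between $1$ and $I_0$, and the other gaps have length at least $1$. So $Q$ is $1$-Lipschitz. It has the sign of $x$, hence it is pseudo-monotone and $0\in S_D$.

If $u^{m_k}=p_k$, then $Q(u^n)$ is multiplied by $\kappa_n$ at each step until $Q(u^{n_k})=1$. Then $\bar u^{n_k}=-1$ and $u^{n_k+1}=p_{k+1}$. The run from $u^0=2$ is therefore unbounded. ∎

**Lemma 4.3** *A bounded fading schedule fails at every $\zeta>0$.*

*Proof* Let $c>0$ be small. Implied constants depend only on $\sup\lambda_n$. Put $a_k=e^{-4k}/100$. For parameters $\tau_k\in[0,a_k]$, define
$$\Phi(\alpha)=c\max\{|\sin\alpha|,\tau_k\}\qquad(|\alpha-k\pi|\le\pi/2,\ k\ge0).$$
Starting from $\alpha_0=0$, let
$$h_n=\lambda_n\Phi(\alpha_n),\quad\bar\alpha_n=\alpha_n+\arctan h_n,\quad h_n'=\lambda_n\Phi(\bar\alpha_n),\quad\alpha_{n+1}=\alpha_n+\arg(1-h_nh_n'+ih_n').$$
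Then $h_n=O(c)$, $h_n'=(1+O(c))h_n$ and $h_n/2\le\alpha_{n+1}-\alpha_n\le2h_n$.

We choose the $\tau_k>0$ successively, giving the later parameters the provisional values $a_j$. If $\tau_k=0$, then $\alpha_n\le k\pi$ for all $n$. If $\tau_k=a_k$, then $\alpha_n\to\infty$. Take a sufficiently late block $I_k$ of steps at most $2^{-k}$ whose sum is at least $2\pi/(c\sin a_{k+1})$. By continuity, some $\tau_k\in(0,a_k)$ gives $\alpha_n=k\pi+a_k$ at the first index of $I_k$. Later choices do not affect this.

By the lower bound on the sum of the block, every $n$ with $k\pi+a_k\le\alpha_n\le(k+1)\pi-a_{k+1}$ belongs to $I_k$, and so has $h_n\le c2^{-k}$. If $|\alpha_n-k\pi|<a_k$, then $h_n=O(ca_k)$. In each of these groups of indices, $\sum h_n=O(1)$. Consequently $\sum_nh_n^2=O(c)$, while $\alpha_n\to\infty$.

On $\mathbb C\times\mathbb R$ consider the monotone mapping $M(w,z)=(-iw,z)$ and the points
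$$u^0=(1,1),\qquad\bar u^n=u^n-h_nM(u^n),\qquad u^{n+1}=u^n-h_n'M(\bar u^n).$$
Write $u^n=(w_n,z_n)$. Then $w_n$ has argument $\alpha_n$, and the increments of $\log|w_n|$ and of $\alpha_n+\log z_n$ are $O(h_n^2)$. Both quantities therefore converge and are $O(c)$. The same holds for $\bar u^n$ and $\bar\alpha_n$. The cluster set of $(u^n)$ is thus a circle $\{|w|=R,\ z=0\}$ with $R=1+O(c)$.

Let $\sigma=\tau_k$ on $[e^{-k\pi-1},e^{-k\pi+1}]$, interpolate affinely between these intervals, and put $\sigma=0$ on $(-\infty,0]$ and $\sigma=\tau_0$ on $[e,\infty)$. This function is $1$-Lipschitz. On the ball $C$ of radius $2$ define
$$Q(w,z)=c\max\Big\{\frac{|\operatorname{Im}w|}{\max\{|w|,1/2\}},\ \sigma(z)\Big\}M(w,z).$$
It is quasi-monotone and $O(c)$-Lipschitz, and $0\in S_D$.

At $u^n$ and $\bar u^n$ the scalar factor equals $\Phi(\alpha_n)$ and $\Phi(\bar\alpha_n)$. Indeed, $\sigma=\tau_k$ there when the angle is within $1/2$ of $k\pi$, and otherwise the sine dominates both maxima. So $(u^n)$ is a run of Algorithm 3.1. Its cluster point $(iR,0)$ is interior to $C$ and is not a zero of $Q$. ∎

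**Proposition 4.4** *Let $\lambda_n\le\Lambda$ for all $n$, and let $b_n(1)\le-\delta$ for infinitely many $n$, where $0<\delta<1$. Then the schedule fails at every $\zeta>1$.*

The run constructed below travels repeatedly around a loop near the unit sphere. Once per lap it accelerates so that (3.1) and (3.2) are nearly equalities, and it strikes a face of $C$ exactly at an index with $b_n\le-\delta$. It has then gained distance from the dual solution $0$. The face absorbs its speed before the following steps can undo the gain.

*Proof* Let $C=\{x\in\mathbb R^5:x_1\ge0,\ x_3\le1\}$. Here $\kappa_n,\rho_n,b_n$ refer to $t_n=\lambda_n$. We choose positive numbers
$$\eta,\quad\varepsilon,\quad\mu,\quad w,\quad\theta$$
in this order, each sufficiently small in terms of $\delta,\Lambda,\zeta$ and all earlier choices. The objects of Steps 1–4 and the cutoff $\psi$ of Step 5 are fixed before $w$. Constants in $O(\cdot)$ depend only on $\Lambda$. Constants in $O_*(\cdot)$ may depend on everything fixed before $w$. Put
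$$a=\sqrt\delta\,\varepsilon/2,\qquad Jx=(x_2,\,-x_1+\eta x_3,\,-\eta x_2,\,0,\,0),\qquad L=J+\mu I .$$
The matrix $J$ is skew, so $\langle Lx,x\rangle=\mu\|x\|^2$.

*Step 1: the loop.* Let
$$q=\mu e_2+e_3,\qquad A=(e_1+e_2+e_4)/\sqrt3,\qquad B=(e_1+2e_2)/\sqrt5 .$$
Let $Y(s)$, $0\le s\le T$, first traverse at unit speed the four short great-circle arcs
$$q/\|q\|\to e_3\to e_4\to A\to B,$$
and then follow $Y'=-JY$ until $Y_1=0$. On this last piece, $Y_3=\eta(1/\sqrt5-Y_1)$, $Y_2>3/4$, and $Y_2-2Y_1$ increases from $0$. In particular $T=O(1)$.

Set $\gamma(s)=\|q\|e^{-\mu s}Y(s)$ and call its five closed pieces $\Gamma_1,\dots,\Gamma_5$. Precede them by the segment $\Gamma_0$ from $ae_2+e_3$ to $q$, parametrized on $[s_0,0]$ by $\gamma'=-(L\gamma)_2e_2$. The norm decreases strictly along the whole arc $\Gamma$, and $\gamma_3$ decreases on $\Gamma_1$. Hence $\Gamma\subset C$. The endpoint $f=\gamma(T)$ satisfies $f=e_2+O(\eta)$, $f_1=0$ and $f_3\ge\eta/3$.

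Define
$$F=\{x\in C:\|x-f\|\le3\varepsilon\},\qquad S=\{(0,x_2,x_3,0,0):a\le x_2\le2,\ 0\le x_3\le1\},$$
and $\Sigma=\Gamma\cup F\cup S$. The arc meets $F\cup S$ only at its initial point and on $\Gamma_5$.

On $\Gamma_1,\dots,\Gamma_5$ put $d=-\gamma'$. On $\Gamma_0$ put $d=\chi L\gamma-(1-\chi)\gamma'$, where $\chi$ is smooth with values in $[0,1]$, equals $1$ near $s_0$, and vanishes where $\gamma_2\le a/2$. Where $\chi\ne0$ we have $(L\gamma)_1>0>(L\gamma)_3$. Therefore
$$-(d+\gamma')\in N_C(\gamma),\qquad\langle d,\gamma'\rangle=-\|\gamma'\|^2 .\tag{4.1}$$
Also $d=L\gamma$ on $\Gamma_5$ and near $s_0$. We may thus define $D=L$ on $F\cup S$ and $D(\gamma(s))=d(s)$, with two one-sided values at each corner.

*Step 2: quasi-monotonicity on the loop.* Say that $x$ *faces* $y$ if $\langle D(x),y-x\rangle<0$. We claim, for every choice of one-sided values:

$(*)$ Every point of $\Sigma$ faces $0$, and of any two distinct points of $\Sigma$, one faces the other.

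The first assertion follows from $\langle Lx,x\rangle>0$ and $\langle\gamma',\gamma\rangle<0$. For the second, put $E=F\cup S\cup\Gamma_5$ and $G=\Gamma_0\cup\Gamma_1\cup\Gamma_2$.

(a) If $x,y\in E$, then $\langle Lx,y-x\rangle+\langle Ly,x-y\rangle=-\mu\|x-y\|^2<0$.

(b) Let $y\in G$. Let $x$ be a point of $E\setminus\{y\}$, or a point of $\Gamma_0$ that precedes $y$ and has $x_2\ge a/2$. Then $\langle Lx,y-x\rangle<0$, for the following reasons.

- If $y\in\Gamma_2$, this number is $y_3(\mu x_3-\eta x_2)+\mu(x_4y_4-\|x\|^2)<0$.
- If $y\in\Gamma_0$ and $x\in S\cup\Gamma_0$, then $y-x$ is a nonnegative combination of $-e_2$ and $e_3$, while $(Lx)_2>0>(Lx)_3$.
- In the remaining cases, $\langle Lx,y-x\rangle\le\eta(y_2-x_2y_3)+O(\mu)\le-\eta a/4+O(\mu)$.

So the points of $E$ face those of $G$. Each $x\in\Gamma_0$ also faces every later $y\in G$, because $y_2<x_2$ gives $\langle-\gamma',y-x\rangle<0$.

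(c) For $x=\gamma(s)\in\Gamma_1\cup\dots\cup\Gamma_4$,
$$\langle D(x),y-x\rangle=-\|x\|\big[\langle Y'(s),y\rangle+\mu\big(\|x\|-\langle Y(s),y\rangle\big)\big].\tag{4.2}$$
Later points have smaller norm, so $x$ faces every later $y$ with $\langle Y'(s),y\rangle\ge0$. This covers pairs on the same piece, pairs in $\Gamma_1\times\Gamma_2$, and pairs in $\Gamma_2\times(\Gamma_3\cup\Gamma_4)$.

Now let $x\in\Gamma_3\cup\Gamma_4$. The vector $Y'(s)$ is a nonnegative combination of
$$(1,1,0,0,0),\ (1,1,0,-2,0)\ \text{ on }\Gamma_3,\qquad(0,1,0,-1,0),\ (-2,1,0,-5,0)\ \text{ on }\Gamma_4.$$
The first two vectors have nonnegative products with $A$ and $B$. All four have nonnegative products with the points of $\Gamma_5$. So $x$ faces all later points.

Furthermore, $Y_3=Y_3'=0$ on these two pieces, and $Y_2'$ exceeds an absolute positive constant. The bracket in (4.2) is therefore $(Y_2'-\mu Y_2)y_2+\mu\|x\|>0$ for $y\in S\cup\Gamma_0\cup\Gamma_1$, and it is $Y_2'+O(\eta)>0$ for $y\in F$. This covers all pairs and proves $(*)$.

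*Step 3: rounding the corners.* At each corner, $\langle\gamma'(s-),\gamma'(s+)\rangle>0$. At $q$ both velocities are positive multiples of $-e_2$. At the other corners the product is $\|\gamma\|^2(\langle Y'(s-),Y'(s+)\rangle+\mu^2)$, and the first term in parentheses is nonnegative.

Choose small disjoint parameter intervals around the corners on which $d=-\gamma'$, the arc stays away from $F\cup S$, and any two velocities have positive product. Let $\vartheta$ be a smooth $[0,1]$-valued cutoff supported inside them and equal to $1$ near the corners. With a standard mollifier $j_\nu$, replace $\gamma$ by
$$\gamma_\nu=\gamma+\vartheta\,(\gamma*j_\nu-\gamma),$$
and replace $d$ by $-\gamma_\nu'$ on these intervals. The new arc is smooth, lies in $C$ and satisfies (4.1).

As $\nu\to0$, we have $\gamma_\nu\to\gamma$ uniformly, and every limit of $\gamma_\nu'(s_\nu)$ with $s_\nu\to s$ lies between $\gamma'(s-)$ and $\gamma'(s+)$. Thus $\langle\gamma_\nu',\gamma_\nu\rangle<0$ for small $\nu$. So the arc is regular and simple, and its points face $0$.

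The rest of $(*)$ also persists for small $\nu$. Otherwise, take a convergent sequence of violating pairs with $\nu\to0$. Distinct limits contradict Step 2, because facing is a strict linear inequality in $D(x)$. If the limits coincide, then eventually either both points and their vectors are unchanged, or both parameters lie in one of the chosen intervals, where the earlier point faces the later one. Either case is a contradiction. We fix a small $\nu$ and keep the notation $\gamma,\Gamma,\Sigma$.

*Step 4: extension to a neighbourhood.* Prolong $\gamma$ slightly at both ends by its differential equations, with $d=L\gamma$ there. For $x$ near $\Gamma$, let $s=s(x)$ be the parameter of the nearest point of the prolonged arc. This is a smooth function of $x$.

Choose a smooth $[0,1]$-valued function $\omega(s)$, supported where $d=L\gamma$, that equals $1$ on the prolongations and near all $s$ with $\gamma(s)\in F\cup S$. Put $D=L$ near $F\cup S$, and near $\Gamma$ put
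$$D(x)=\omega(s)Lx+(1-\omega(s))\big[d(s)+K(x-\gamma(s))\big].$$
The two definitions agree when the neighbourhoods are small. If $\Pi$ is the orthogonal projection onto $\gamma'(s)^\perp$, then
$$D'(\gamma(s))v=\omega Lv+(1-\omega)\Big[\frac{\langle\gamma',v\rangle}{\|\gamma'\|^2}\,d'+K\Pi v\Big].$$
By (4.1), $\|\Pi v\|/\|v\|$ is uniformly bounded below on $d(s)^\perp\setminus\{0\}$. Hence we can fix $K\ge\mu$ so large that
$$\langle D'(\gamma)v,v\rangle\ge\mu\|v\|^2\ \ (v\perp\gamma'),\qquad\langle D'(\gamma)v,v\rangle>0\ \ (0\ne v\perp d).\tag{4.3}$$

Property $(*)$ now holds on a compact neighbourhood $U\subset\{|x_5|\le1\}$ of $\Sigma$. Facing $0$ persists by continuity. Suppose there were violating pairs $x^k\ne y^k$ approaching $\Sigma$. By $(*)$ on $\Sigma$, a subsequence of them would have a common limit $x$. A limit $v$ of $(y^k-x^k)/\|y^k-x^k\|$ would then satisfy $\langle D(x),v\rangle=0$ and $\langle D'(x)v,v\rangle\le0$. This contradicts (4.3) if $x\in\Gamma$, and contradicts $D'=L$ if $x\in F\cup S$.

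Note also that $D_5(x)=k(x)x_5$ with $\mu\le k(x)\le K$, and $k=\mu$ near $F\cup S$.

*Step 5: the mapping.* Let $\psi$ be a smooth $[0,1]$-valued function, supported in the interior of $U$ and equal to $1$ near $\Sigma$. Define
$$g(x)=\frac{\max\big\{0,\min\{\varepsilon-x_1,\ 3\varepsilon-\|x-f\|\}\big\}}{(Lx)_1}\quad(x\in F),\qquad g=0\ \text{ on }C\setminus F .$$
A *control* is a $\theta$-Lipschitz function $\sigma:[-1,1]\to[0,\theta]$. Given a control, put
$$\varphi(x)=\max\{g(x),\psi(x)\sigma(x_5)\},\qquad Q=\varphi D\ \text{ on }C\cap U,$$
and put $\varphi=0$, $Q=0$ on $C\setminus U$. By $(*)$, $Q$ is quasi-monotone and $0\in S_D$.

On $F$ we have $Lx=e_1+O(\eta)$, so $gD$ is $(1+O(\eta))$-Lipschitz on $C$. The mapping $\psi\sigma D$ is $O_*(\theta)$-Lipschitz. The mapping $Q$ is continuous and agrees with one of these two at each point of the convex set $C$. Hence $Q$ is $\zeta$-Lipschitz. Similarly, $\varphi$ is $2$-Lipschitz.

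For one step $u,\bar u,u^+$ of the algorithm, write $h=\lambda\varphi(u)$ and $h'=\lambda\varphi(\bar u)$. Then
$$\bar u_5=(1-hk(u))u_5,\qquad u_5^+=u_5-h'k(\bar u)\bar u_5 .$$
Both $hk(u)$ and $h'k(\bar u)$ are at most $\mu/8$. So if $u_5>0$, then
$$\bar u_5\ge(1-\mu/8)u_5,\qquad0<u_5^+\le(1-\mu h'/2)u_5 .\tag{4.4}$$

Suppose that $\sigma>0$ on $(0,1]$. Then a run with $u_5>0$ that stays where $\psi=1$ has $\sum h'=\infty$. Otherwise its fifth coordinates would be bounded away from zero, and $h_n'$ would be at least a fixed positive multiple of $\lambda_n$.

*Step 6: one lap.* Call $u$ a *starting position* if
$$u_1=0,\quad a-\sqrt\theta\le u_2\le a,\quad u_3=1,\quad u_4^2+u_5^2\le w^2,\quad u_5>0 .$$
We follow a run from such a point through three phases.

*The slow phase* lasts until the first index $m$ with $u^m\in F$ and $u_1^m\le\varepsilon-2\theta$. Before that index, $h,h'=O_*(\theta)$. By (4.1) and smoothness,
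$$\gamma(s+h')=P_C\big(\gamma(s)-h'd(s)\big)+O_*(h'^2).$$
Hence, for $u$ near $\gamma(s)$ and $s+h'\le T$,
$$\|u^+-\gamma(s+h')\|\le\big\|u-\gamma(s)-h'\big(D(u)-D(\gamma(s))\big)\big\|+O_*(\theta h').\tag{4.5}$$

We use (4.5) in two ways. First take $s=s(u)$. If $\|u-\gamma(s)\|\le w$, then (4.3) bounds the right side by $(1-\mu h'/4)w+O_*(\theta h')\le w$. So the iterates stay within $w$ of the prolonged arc. Next let $s$ be the parameter of the starting position plus the accumulated sum of the $h'$. The discrete Gronwall inequality gives $\|u-\gamma(s)\|=O_*(w)$.

It follows that the run stays away from $F$ while $\sum h'\le1$, because $\Gamma_2$ has parameter length $\pi/2$. If $\sigma>0$ on $(0,1]$, it also follows that the phase ends, and does so before $s$ reaches the point of $\Gamma_5$ with first coordinate $\varepsilon/2$. We assume this positivity for the rest of Step 6.

Put $\xi_j=\varepsilon-u_1^j$ and $\bar\xi_j=\varepsilon-\bar u_1^j$. Since $\gamma'=-e_1+O(\eta)$ near $F$, at the end of the slow phase we have
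$$2\theta\le\xi_m=O_*(\theta),\qquad u^m=f+\varepsilon e_1+O(\eta\varepsilon),\qquad\|u^m\|^2\ge1-O(\mu).$$
In the other two phases $D=L$, so the bound $u_4^2+u_5^2\le w^2$ persists.

*The fast phase* lasts until the first index $n>m$ with $u_1^n=0$, which we call the *impact*. For $x\in C$ with $\|x-f\|\le2\varepsilon$ and $x_1\le\varepsilon-2\theta$, we have
$$Q_1(x)=\varepsilon-x_1,\qquad Q(x)=(\varepsilon-x_1)\big(e_1+O(\eta)\big).$$
By induction, all points of this phase have the form $f+x_1e_1+O(\eta\varepsilon)$, and
$$\bar\xi_j=\min\{\varepsilon,(1+\lambda_j)\xi_j\},\qquad\xi_{j+1}=\min\{\varepsilon,\xi_j+\lambda_j\bar\xi_j\}.$$
In particular the impact occurs. Call it *exact* if $\xi_{n-1}+\lambda_{n-1}\bar\xi_{n-1}=\varepsilon$. In that case no projection is active in the phase, and $\xi_j=\varepsilon\rho_j/\rho_n$ for $m\le j\le n$.

A step without active projections satisfies the identity
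$$\|u^+\|^2-\|u\|^2=\lambda^2\big(\|Q(\bar u)-Q(u)\|^2-\|Q(u)\|^2\big)-2\lambda\langle Q(\bar u),\bar u\rangle.\tag{4.6}$$
Suppose that the impact is exact and $b_n\le-\delta$. Then $\|Q(\bar u^j)-Q(u^j)\|\ge\lambda_j\xi_j$ and $\|Q(u^j)\|\le(1+O(\eta))\xi_j$. Over this phase, $\sum h'=O(\varepsilon)$ and $\sum\lambda_j^2\xi_j^2\le\sum(\xi_{j+1}^2-\xi_j^2)\le\varepsilon^2$. Summing (4.6) and using (2.3), we get
$$\|u^n\|^2-\|u^m\|^2\ge-b_n\varepsilon^2+b_m\xi_m^2-O(\eta\varepsilon^2)-O(\mu).$$
Since $b_m\ge-1$, this gives
$$\|u^n\|^2\ge1+\tfrac34\delta\varepsilon^2 .\tag{4.7}$$

*The sliding phase* follows such an impact and lasts until the first iterate with $u_2\le a$. By induction, its points are within $2w$ of $S$ and have $x_1=0$ and $x_3\ge\eta/4$. Indeed, at such points
$$(Lx)_1>0,\qquad\eta^2/4\le(Lx)_2\le2\eta,\qquad\eta a/2\le-(Lx)_3\le3\eta .\tag{4.8}$$
So the first coordinate stays zero, the second decreases, and the third increases unless it already equals $1$. The phase is finite, and over it $\sum h'=O(\eta^{-2})$.

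Until the constraint $x_3\le1$ becomes active, each step is an unconstrained step for $\tilde Q=Q-Q_1e_1$. Here $\|\tilde Q\|=O(\eta)\varphi$, which also gives $h\le2h'$. By (4.6) for $\tilde Q$, one step lowers $\|u\|^2$ by at most $O(\mu h'+\eta^2h^2)$.

A step starting in $F$ has $h,h'=O(\varepsilon)$ and raises $u_3$ by at least $\eta h'/2$. These steps therefore have $\sum h'=O(\varepsilon/\eta)$. All other steps have $h\le\Lambda\theta$. The total loss is thus $O(\eta\varepsilon^2+\mu\eta^{-2}+\theta)$.

By (4.7), we have $\|u\|^2\ge1+\delta\varepsilon^2/2=1+2a^2$ up to the start of the first step in which $x_3\le1$ is active. Since $u_3\le1$, this forces $u_2\ge4a/3$ up to that time. In particular such a step occurs, and at its start $u_3\ge1-O(\theta)$.

By (4.8), the remaining decrease of $u_2$ requires $\sum h'\ge a/(6\eta)$. Without the constraint this would raise $u_3$ by at least $a^2/12$. So $u_3$ reaches $1$ and stays there. The last step has length $O(\theta)$. Hence the phase ends in a new starting position.

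*Step 7: timing the impacts.* Begin with $u^0=ae_2+e_3+we_5$ and the control $\sigma^0(y)=\theta\mu|y|/8$. Suppose that a control $\sigma\le\sigma^0$, positive on $(0,1]$, has led to a starting position $u^j$. Put $z=u^j_5$ and $z^\circ=(1-\mu/4)z$, and consider the controls
$$\sigma_\tau(y)=\min\{\sigma(y),\ \tau+\theta|y-z^\circ|\}\qquad(0\le\tau\le\theta).$$
If $y\ge(1-\mu/8)z$, then $y-z^\circ\ge\mu y/8$, and so $\sigma_\tau(y)=\sigma(y)$. By (4.4), the run up to $u^j$ is unchanged. Each later iterate depends continuously on $\tau$, and $\sigma_\theta=\sigma$.

For $\tau=0$ the slow phase never ends. Indeed, away from $F$, if $u_5>z^\circ$, then $\bar u_5$ and $u_5^+$ fall below $u_5$ by at most $K\Lambda\theta(u_5-z^\circ)$. So they remain above $z^\circ$. By (4.4), the sum of the $h'$ from index $j$ on then stays below $1$, and the run does not approach $F$.

Choose $n$ with $b_n\le-\delta$, later than the impact obtained for $\tau=\theta$. Consider the set of $\tau$ for which one of $u^j,\dots,u^n$ lies in $F\cap\{x_1=0\}$. It is closed, contains $\theta$, and does not contain $0$. Let $\tau>0$ be its minimum, and let $n'\le n$ be the corresponding impact.

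Suppose that this impact is not exact, or that $n'<n$. Take $l=n'-1$ in the first case and $l=n'$ in the second. Then $l<n$, the vector $u^l-\lambda_lQ(\bar u^l)$ has negative first coordinate, and $\|u^{l+1}-f\|<3\varepsilon$. Both strict inequalities survive a small decrease of $\tau$, which contradicts minimality. So the impact is exact and occurs at $n$. By Step 6, the control $\sigma_\tau$ leads to another starting position.

Repeating this construction gives a decreasing sequence of controls, and their limit is a control. No modification alters an earlier part of the run, so the run for the limit has infinitely many impacts. The impact points have a cluster point $x^*=f+O(\eta\varepsilon)$ with $x_1^*=0$. There $Q_3(x^*)<0$ and $x^*_3<1$, so $x^*\notin\mathrm{Sol}(C,Q)$. ∎

*Proof of Theorem 4.1* By Lemmas 4.2 and 4.3, we may assume that the schedule is bounded and not fading. Choose $\zeta^*<\zeta_1<\zeta_2<\zeta$. Then $\liminf b_n(\zeta_1)\le0$, so Lemma 2.4 gives $\liminf b_n(\zeta_2)<0$. Apply Proposition 4.4 to the schedule $(\zeta_2\lambda_n)$ and the constant $\zeta/\zeta_2$, and multiply the resulting mapping by $\zeta_2$. ∎

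Call a schedule *safe for $\zeta$* if, for every quasi-monotone, sequentially weakly continuous, $\zeta$-Lipschitz problem with $S_D\ne\emptyset$, every run is bounded and has only solutions as weak cluster points.

**Corollary 4.5** *A schedule is safe for all $\zeta<\zeta^*$ and for no $\zeta>\zeta^*$. For fixed $\zeta>0$, the supremum of $\limsup\zeta\lambda_n$ over the schedules that are safe for $\zeta$ is*
$$t^*=\Bigg(\frac12+\frac12\sqrt{\frac{16\sqrt2-13}{7}}\Bigg)^{1/2}=1.04229\ldots$$
*The supremum is the same over periodic schedules.*

*Proof* The first assertion combines Theorems 3.3 and 4.1. The number $t^*$ is the positive root of $t^2(t^2-1)=\beta$.

If $\liminf b_n(\zeta')>0$, then (2.2) and Lemma 2.3 give $\zeta'\lambda_n<t^*$ for large $n$. A schedule that is safe for $\zeta$ has $\zeta\le\zeta^*$, so $\limsup\zeta\lambda_n\le t^*$.

Conversely, let $1<t<t^*$. Take a period consisting of $N$ steps $(\sqrt2-1)/\zeta$ followed by one step $t/\zeta$. If $b_n\ge0$ at the start of a period, Lemma 2.3 shows that its value before the long step is at least $\beta\big(1-(3-\sqrt2)^{-2N}\big)$. For large $N$ this exceeds $t^2(t^2-1)$. Hence $\liminf b_n(\zeta)>0$, and Theorem 3.3 applies. ∎

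## 5 A numerical example

Consider the schedule $\lambda,2\lambda,\lambda,2\lambda,\dots$, and put $t=\zeta\lambda$. By (2.2),
$$b_{2k+2}=\frac{b_{2k}+t^2W(t)}{(1+t+t^2)^2(1+2t+4t^2)^2},\qquad W(t)=1-t^2+4(1+t+t^2)^2(1-4t^2).$$
Thus $b_{2k}$ converges to a limit with the sign of $W(t)$. If $W(t)>0$, then $t<1$, and the odd terms also have a positive limit.

The function $W$ is positive on $(0,1/2]$ and strictly decreasing on $[1/2,\infty)$. Moreover $W(0.514)\approx0.018$ and $W(0.515)\approx-0.037$. Hence $\zeta^*\lambda$ is the unique positive zero of $W$, and it lies between $0.514$ and $0.515$.

By Theorem 3.3, alternating the steps $0.514/\zeta$ and $1.028/\zeta$ is safe for $\zeta$, although half of the steps exceed $1/\zeta$. In particular, this schedule gives weak convergence on every solvable $\zeta$-Lipschitz problem whose mapping is monotone, or is pseudo-monotone and sequentially weakly continuous.

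By Theorem 4.1, alternating $0.515/\zeta$ and $1.03/\zeta$ fails on some quasi-monotone $\zeta$-Lipschitz problem with a dual solution. The two usual linear test problems do not detect this failure. Over one period of this schedule, $\|u^n\|^2$ is multiplied by about $0.60$ for $Q(u)=\zeta u$, and by about $0.86$ for $Q(u)=i\zeta u$ on $\mathbb C$.
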